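\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{On Almost Sure Convergence Rates of Stochastic Gradient Methods Tuned in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure convergence rates for stochastic gradient methods are usually proved one run at a time. The initial point, step sizes and momentum are fixed first, and the exceptional null set depends on them. Such results do not cover parameters selected after the samples have been seen. We show that, for i.i.d.\ samples with Lipschitz stochastic gradients, \emph{one null set suffices}. Outside it, every run of stochastic gradient descent (SGD), stochastic heavy-ball (SHB) and stochastic Nesterov's accelerated gradient (SNAG) with nonincreasing Robbins--Monro step sizes satisfies the non-convex, convex and strongly convex guarantees of Liu and Yuan. Only second moments are needed, and the iterates need not be bounded. We then determine the cost of hindsight at a finite horizon. If $k$ of the $d$ coordinates of the initial point may depend on the samples, constant-step SGD with bounded noise needs
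\[
\Theta\big(\eps^{-4}+\min\{k\eps^{-4},\,d\eps^{-3}\}\big)
\]
samples to guarantee a mean squared gradient of at most $\eps^2$. The upper and lower bounds agree up to absolute constants for all $k$ and $d$.
\end{abstract}

\section{Introduction}

The appeal of an almost sure convergence rate is that it describes the run one actually performs. With this motivation, \citet{LY22} proved such rates for SGD, SHB and SNAG on strongly convex, convex and non-convex objectives. Their theorems have the form: \emph{for every} choice of parameters, the rate holds \emph{with probability one}.

The run one actually performs, however, is often not specified in advance. It is common to fix the data and their order, try several step sizes and momenta, and restart from points found earlier on the same data. The selected parameters then depend on samples that the final run has not yet used. The noise in that run is no longer a martingale difference sequence, so the supermartingale argument does not apply. Nor can one pass from countably many runs to all runs by continuity, because nearby trajectories on a non-convex function can separate exponentially fast.

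We ask whether the quantifiers can be exchanged: do the rates hold, \emph{with probability one}, \emph{for every} choice of parameters? We prove that they do, and we determine how many additional samples the exchange costs at a finite horizon.

\subsection{Related work}

Almost sure rates for a single run were obtained by \citet{SGD21} and \citet{LY22}, and were extended by \citet{WKAD24} and \citet{Hud25}. \citet{OPW26} showed that the last-iterate exponent $1/3$ of Liu and Yuan is optimal for convex SGD under second moments, and attained it up to a factor $(\log t)^{1/3+\eps}$. At a finite horizon, non-convex SGD needs $\Theta(\eps^{-4})$ samples \citep{GL13,DS20}, and no method does better in high dimension \citep{ACD23}. None of these results allows the parameters to depend on future samples.

The closest earlier arguments are pathwise. The ODE method \citep{KC78,Ben99}, combined with a uniform law of large numbers, gives qualitative conclusions for all trajectories that remain bounded. Quantitative analyses that freeze the iterate over a time window appear in \citet{LMD22} and, for momentum, in \citet{QMM24}. Our Lemma~\ref{lem:descent} is of this kind. One could combine it with uniform convergence of gradients \citep{MBM18} in each window. This requires a bounded region and multiplies the noise variance by the dimension, which leads to $d\eps^{-4}$ samples.

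We instead count whole paths, as in the theory of greedy lattice animals \citep{CGGK93}. A path pays for the dimension once per unit of \emph{distance travelled}, and the descent of the objective limits that distance. Our lower bound combines a horseshoe \citep{Sma67}, a fixed-point argument in the style of covering relations \citep{ZG04}, and the device of attaching independent random variables to the points of an exponentially large packing \citep{Fel16}. A related failure of uniformity in the initial point is known for stochastic flows \citep{LS11}. We know of no earlier simultaneous rates of the kind proved here, and of no earlier lower bound on their cost.

\subsection{Contributions}

Table~\ref{tab} compares our results with those for a single run.
\begin{itemize}
\item We construct an event of probability one on which the guarantees of \citet{LY22} hold for all three methods, all initial points, all momenta and all nonincreasing Robbins--Monro schedules (Theorems~\ref{thm:nonconvex} and~\ref{thm:convex}). No logarithmic factor is lost.
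\item We show that this statement becomes false if either the Lipschitz condition on the samples or the monotonicity of the schedule is dropped (Section~\ref{sec:need}).
\item We determine the finite-horizon cost of hindsight for constant-step SGD (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). Choosing the entire initial point in hindsight costs only a constant factor exactly when $d=O(1/\eps)$. In high dimension, choosing $k$ coordinates costs a factor of order $k$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & One fixed run & All runs at once\\ \hline
Non-convex, best iterate & $o(1/\sum_{i\le t}\alpha_i)$ & $o(1/\sum_{i\le t}\alpha_i)$\\
Strongly convex, $\alpha_t=\Theta(t^{-a})$ & $o(t^{1-2a+\eps})$ & $O(t^{1-2a})$\\
Convex, last iterate & $O(t^{-1/3+\eps})$ & $O(t^{-1/3+\eps})$\\ \hline
Non-convex, number of samples & $\Theta(\eps^{-4})$ & $\Theta(\eps^{-4}+\min\{k\eps^{-4},d\eps^{-3}\})$\\ \hline
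\end{tabular}
\caption{The first three single-run rates are those of \citet{LY22}. Our convex rate improves to $O(t^{-1/3})$ when the set of minimizers is bounded.}\label{tab}
\end{table}

\subsection{Problem statement and assumptions}

Let $f:\R^d\to\R$ be differentiable with $f^*=\inf f>-\infty$. A \emph{stream} is an i.i.d.\ sequence $\xi_1,\xi_2,\dots$. The oracle is a measurable map $g$ with $\E g(x;\xi)=\nabla f(x)$, and its noise is $e_t(x)=g(x;\xi_t)-\nabla f(x)$.

\begin{assumption}[Lipschitz samples]\label{as:lip}
For every $\xi$, the map $g(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}

This holds when $g$ is the gradient of an $L$-smooth loss. It implies that $\nabla f$ is $L$-Lipschitz, that $e_t$ is $2L$-Lipschitz, and that
\begin{equation}\label{eq:smooth}
\norm{\nabla f(x)}^2\le 2L(f(x)-f^*),\qquad f(y)-f^*\le 2(f(x)-f^*)+L\norm{y-x}^2 .
\end{equation}
Like Liu and Yuan, we use the moment condition of \citet{KR23}.

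\begin{assumption}[ABC condition]\label{as:abc}
For some $\mathsf A,\mathsf B,\mathsf C\ge0$ and all $x$,
\[
\E\norm{g(x;\xi)}^2\le \mathsf A(f(x)-f^*)+\mathsf B\norm{\nabla f(x)}^2+\mathsf C .
\]
\end{assumption}

The three methods are instances of
\begin{equation}\label{eq:run}
v_1=0,\qquad v_{t+1}=\beta v_t-\alpha_t g(x_t;\xi_t),\qquad x_{t+1}=x_t+v_{t+1}+\nu(v_{t+1}-v_t),
\end{equation}
with $\beta\in[0,1)$. SHB has $\nu=0$, SNAG has $\nu=\beta$, and SGD has $\beta=\nu=0$. A \emph{run} on a given stream is any solution of \eqref{eq:run}. Its parameters may depend on the whole stream. A run is \emph{admissible} if $(\alpha_t)$ is positive and nonincreasing, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Put $\gamma_t=\alpha_t/(1-\beta)$, $\kappa=\beta/(1-\beta)-\nu$ and $z_t=x_t+\kappa v_t$. This standard change of variables gives
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\gamma_t\big(g(z_t;\xi_t)+p_t\big),
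\end{equation}
where $p_t=g(x_t;\xi_t)-g(z_t;\xi_t)$ satisfies $\norm{p_t}\le L\kappa\norm{v_t}$.

Time intervals are intervals of integers. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\section{Lemmas on gradient noise along paths}

The first lemma is deterministic. The \emph{mass} of an interval $J$ is $L\Gamma_J$, where $\Gamma_J=\sum_{t\in J}\gamma_t$.

\begin{lemma}\label{lem:descent}
Let \eqref{eq:z} hold, with arbitrary vectors $p_t$, on an interval $J=[s,s')$ of mass at most $1/8$. Put
\[
Z_J=\max_{r\in J}\Big\Vert\sum_{t=s}^r\gamma_te_t(z_s)\Big\Vert,\qquad
Q_J=\max_{s\le t\le s'}\Big(\norm{z_t-z_s}^2+L^{-2}\norm{\nabla f(z_t)}^2\Big).
\]
Then
\begin{equation}\label{eq:step}
\norm{z_{s'}-z_s+\Gamma_J\nabla f(z_s)}\le 2L\Gamma_J^2\norm{\nabla f(z_s)}+2Z_J+2\sum_{t\in J}\gamma_t\norm{p_t}.
\end{equation}
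If the mass is also at least $1/32$, then, for an absolute constant $c_*>0$,
\begin{equation}\label{eq:descent}
f(z_{s'})\le f(z_s)-c_*LQ_J+CLZ_J^2+C\sum_{t\in J}\gamma_t\norm{p_t}^2 .
\end{equation}
\end{lemma}

We must therefore bound $\sum_JZ_J^2$ at points that depend on the stream. Fix consecutive intervals $I_1,\dots,I_N$, each of length at most $n$. For a sequence of vectors $\eta=(\eta_t)$, define the seminorm
\[
[\eta]=\Big(\sum_{j=1}^N\max_{r\in I_j}\Big\Vert\sum_{t\in I_j,\,t\le r}\eta_t\Big\Vert^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:conc}
Let $(\eta_t)$ be martingale differences with $\norm{\eta_t}\le b$.
\begin{enumerate}
\item For $u>0$, we have $[\eta]^2\le 5b^2n(N+u)$ with probability at least $1-e^{-u}$.
\item If the $\eta_t$ are independent, $\E\norm{\eta_t}^2\le w$ and $u\ge1$, then $[\eta]^2\le 8wnN+4(wn+b^2)u^3$ with probability at least $1-(2N+1)e^{-u}$.
\end{enumerate}
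\end{lemma}

A \emph{path} is a sequence $y=(y_1,\dots,y_N)$ in $\R^d$. Its length is $\sum_j\norm{y_{j+1}-y_j}$, and the distance between two paths is $\max_j\norm{y_j-y_j'}$. Let $e(y)$ be the sequence equal to $e_t(y_j)$ for $t\in I_j$, and put $X(y)=[e(y)]$. Let $\mathcal P(R,\Lambda)$ be the set of paths with $\norm{y_1}\le R$ and length at most $\Lambda$.

\begin{lemma}\label{lem:chain}
Let Assumption~\ref{as:lip} hold, let $\rho,u>0$, and put $H(\rho)=N+d\Lambda/\rho+d\log(2+R/\rho)$.
\begin{enumerate}
\item With probability at least $1-e^{-u}$, all $y,y'\in\mathcal P(R,\Lambda)$ at distance at most $\rho$ satisfy
\[
|X(y)-X(y')|^2\le CL^2\rho^2n(H(\rho)+u).
\]
\item If the noise is bounded in norm by $\sigma$, then, with probability at least $1-2e^{-u}$, all $y\in\mathcal P(R,\Lambda)$ satisfy $X(y)^2\le C\sigma^2n(H(\sigma/L)+u)$.
\end{enumerate}
\end{lemma}

The useful feature of $H$ is that $d$ does not multiply $N$. The next lemma replaces bounded noise by the ABC condition. For powers of two $n\le T$, let $X_{T,n}$ denote $X$ for the partition of the \emph{block} $[T,2T)$ into intervals of length $n$.

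\begin{lemma}\label{lem:good}
Under Assumptions~\ref{as:lip} and~\ref{as:abc}, there are a constant $C_1$, depending on the problem, and an event $\Omega_0$ of probability one on which the following hold.
\begin{enumerate}
\item $\sum_{s\le t}\norm{g(0;\xi_s)}^2=O(t)$.
\item For every large enough power of two $T$, every power of two $n\le T$, all $1\le M\le2^T$ and $1\le R\le T^{0.3}$, and every $y\in\mathcal P(\sqrt MR,\sqrt MR)$ with $\max_jf(y_j)\le f^*+M$,
\[
X_{T,n}(y)^2\le C_1M\big(T+Rn\log^{14}T\big).
\]
\end{enumerate}
\end{lemma}

The event $\Omega_0$ makes no reference to an algorithm. The lemmas are proved in Appendices~\ref{app:descent}--\ref{app:good}.

\section{Almost sure convergence rate analysis for all runs at once}

\subsection{Non-convex functions}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{as:lip} and~\ref{as:abc} hold. For every stream in $\Omega_0$ and every admissible run of SGD, SHB or SNAG, the values $f(x_t)$ converge, and
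\[
\nabla f(x_t)\to0,\qquad \sum_t\alpha_t\norm{\nabla f(x_t)}^2<\infty,\qquad
\min_{i\le t}\norm{\nabla f(x_i)}^2=o\Big(\frac1{\sum_{i\le t}\alpha_i}\Big).
\]
\end{theorem}

\begin{proof}
Fix the stream and the run. Constants may depend on them and on the problem, but not on the numbers $T_0$ and $M$ chosen below. The letter $T$ ranges over powers of two. Admissibility gives $\gamma_t=o(t^{-1/2})$. With $G_t=\norm{g(0;\xi_t)}$, Lemma~\ref{lem:good} gives $G_t=O(\sqrt t)$ and $\sum t^{-3/2}G_t^2<\infty$.

\emph{Step 1: crude bounds.} We have $\norm{g(x_t;\xi_t)}\le G_t+L\norm{z_t}+L\kappa\norm{v_t}$. Gronwall's inequality gives $\norm{z_t}+\norm{v_t}\le e^{C\sqrt t}$. Hence, for a large power of two $T_0$,
\[
M:=4\big(1+f(z_{T_0})-f^*+\norm{z_{T_0}}^2+\norm{v_{T_0}}^2\big)\le2^{T_0}.
\]
Taking $T_0$ large, we also have $L\gamma_{T_0}\le1/16$ and, for $t\ge T_0$,
\begin{equation}\label{eq:v}
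\norm{v_{t+1}}^2\le\tfrac{1+\beta}2\norm{v_t}^2+C\gamma_t^2(G_t^2+\norm{z_t}^2).
\end{equation}
Multiply by $\gamma_t\ge\gamma_{t+1}$ and sum. For $T_0\le s<s'$,
\begin{equation}\label{eq:vsum}
\sum_{s\le t<s'}\gamma_t\norm{v_t}^2\le C\gamma_s\norm{v_s}^2+C\sum_{s\le t<s'}\gamma_t^3(G_t^2+\norm{z_t}^2).
\end{equation}

\emph{Step 2: cells and windows.} Cut $[T_0,\infty)$ into consecutive \emph{cells}. The cell starting at $s$ has length equal to the largest power of two $n$ that divides $s$ and satisfies $Ln\gamma_s\le1/16$. Cell lengths are nondecreasing. Each cell has mass at most $1/16$ and is an interval of the partition defining some $X_{T,n}$. A block $[T,2T)$ is either a single cell, or all its cells have length greater than $1/(32L\gamma_T)$.

If a cell of length $n$ is followed by two more of that length, one of them starts at a multiple $s'$ of $2n$. Then $Ln\gamma_{s'}>1/32$, so the first cell has mass greater than $1/32$.

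Group the cells greedily into \emph{windows} $J_l=[s_l,s_{l+1})$, $l\ge1$, of mass in $[1/16,1/8]$. By the last observation, a window contains at most five cells of each length. Write $Q_l=Q_{J_l}$ and $Z_l=Z_{J_l}$.

\emph{Step 3: induction.} We show that, if $T_0$ is large enough, then for all $i$,
\begin{equation}\label{eq:ind}
f(z_{s_i})-f^*+\frac{c_*L}2\sum_{l<i}Q_l\le M .
\end{equation}
This holds for $i=1$. Assume it for all indices up to $i$.

At most $16L\sum_{t<2T}\gamma_t$ windows end before $2T$. By Cauchy--Schwarz, the points $z_{s_l}$ with $l\le i$ and $s_l<2T$ have norm at most $\sqrt MR_T$ and form a path of length at most $\sqrt MR_T$, where
\[
R_T=C\Big(1+\sum_{t<2T}\gamma_t\Big)^{1/2}=O(T^{1/4}).
\]
We may assume $R_T\le T^{0.3}$ for $T\ge T_0$.

Fix $T$ and $n$. To each cell of length $n$ in $[T,2T)\cap[T_0,s_{i+1})$, assign the first point $z_{s_l}$ of its window. These cells are consecutive. If there are any, extend the assignment to a path on the whole block by repeating its first and last values. Lemma~\ref{lem:good} applies to this path.

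For a cell in $J_l$, consider the largest norm of a partial sum of $\gamma_te_t(z_{s_l})$ over that cell. By summation by parts, it is at most $\min\{\gamma_T,1/(Ln)\}$ times the corresponding unweighted maximum. Let $Z_{l,T}$ be the sum of these weighted maxima over the cells of $J_l\cap[T,2T)$, so that $Z_l\le\sum_TZ_{l,T}$. Minkowski's inequality, summed over the cell lengths $n$ that occur in the block, gives
\begin{equation}\label{eq:block}
\Big(\sum_{l\le i}Z_{l,T}^2\Big)^{1/2}\le C\sqrt M\sum_n\min\Big\{\gamma_T,\frac1{Ln}\Big\}\big(\sqrt T+\sqrt{R_Tn}\log^7T\big)\le C\sqrt M\,\eps_T,
\end{equation}
where $\eps_T=\gamma_T\sqrt T+\sqrt{R_T\gamma_T}\log^7T$. We have $\sum_T\eps_T^2<\infty$, by Cauchy condensation and $R_T\gamma_T=O(T^{-1/4})$.

Suppose a window meets $[T,2T)$ and this is not one of the first two blocks it meets. Then it contains $[T/2,T)$, so $\gamma_T=O(1/T)$ and $\eps_T=O(T^{-1/3})$. Each block occurs in this way for at most one window. Therefore
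\[
\sum_{l\le i}Z_l^2\le CM\Big(\sum_{T\ge T_0}\eps_T^2+T_0^{-2/3}\Big).
\]
For $t\in J_l$ with $l\le i$, we have $\norm{z_t}^2\le CM\sqrt t+2Q_l$. Thus \eqref{eq:vsum} gives
\[
\sum_{T_0\le t<s_{i+1}}\gamma_t\norm{v_t}^2\le CM\Big(\gamma_{T_0}+\sum_{t\ge T_0}\gamma_t^3(G_t^2+\sqrt t)\Big)+C\gamma_{T_0}^2\sum_{l\le i}Q_l .
\]
In both displays, the coefficient of $M$ is independent of $i$ and tends to zero as $T_0\to\infty$. Sum \eqref{eq:descent} over $l\le i$ and use $f(z_{T_0})-f^*\le M/4$. For large $T_0$ this gives \eqref{eq:ind} at $i+1$.

\emph{Step 4: conclusion.} The series $\sum Q_l$, $\sum Z_l^2$ and $\sum\gamma_t\norm{v_t}^2$ converge. Hence $\nabla f(z_t)\to0$ and $\sum\gamma_t\norm{\nabla f(z_t)}^2<\infty$. By \eqref{eq:descent}, $f(z_{s_l})$ converges, and so does $f(z_t)$ because $Q_l\to0$. By \eqref{eq:v}, $v_t\to0$. All three conclusions therefore pass to $x_t=z_t-\kappa v_t$.

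Finally, let $m_t=\min_{i\le t}\norm{\nabla f(x_i)}^2$. For every $s$,
\[
m_t\sum_{i\le t}\alpha_i\le m_t\sum_{i<s}\alpha_i+\sum_{i\ge s}\alpha_i\norm{\nabla f(x_i)}^2 .
\]
Let $t\to\infty$ and then $s\to\infty$.
\end{proof}

\begin{remark}
The theorem also covers step sizes computed from the current sample. An example is $\alpha_t=t^{-a}\min_{s\le t}\eta_s$ with $a\in(\frac12,1]$, where $\eta_s$ is any line-search or Polyak step with $\inf_s\eta_s>0$. Rules of this form were proposed by \citet{OLL22}.
\end{remark}

\subsection{Last-iterate rates for strongly convex and convex functions}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:lip} and~\ref{as:abc} hold. Consider any stream in $\Omega_0$ and any admissible run with $\alpha_t=\Theta(t^{-a})$, where $a\in(\frac12,1)$.
\begin{enumerate}
\item If $f$ is strongly convex, then $f(x_t)-f^*=O(t^{1-2a})$.
\item If $f$ is convex with a nonempty bounded set of minimizers, then $f(x_t)-f^*=O(t^{a-1}+t^{1-2a})$. For $a=2/3$, this is $O(t^{-1/3})$.
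\item If $f$ is convex with a minimizer and $a>2/3$, then $x_t$ converges to a minimizer and $f(x_t)-f^*=O(t^{a-1})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:convex}.

\subsection{The two additional assumptions}\label{sec:need}

Liu and Yuan allow any schedule of order $t^{-a}$, and require only the mean gradient to be Lipschitz. Neither freedom survives the exchange of quantifiers.

For the first, let $f(x)=x^2/2$ and $g(x;\xi)=x+\xi$, where $\xi$ is a random sign. Take $\alpha_t=(2+\xi_t)t^{-2/3}$. This run is SGD with step size $t^{-2/3}$ for the oracle $(2+\xi)(x+\xi)$, whose mean is $2x+1$. Hence $x_t\to-1/2$ almost surely.

For the second, smooth bounded noise is not enough.

\begin{proposition}\label{prop:fail}
The function $f(y,u)=u^2/2$ on $\R^2$ has an oracle whose noise is $C^\infty$ and bounded by $1$, with the following property. Almost surely, for a dense $G_\delta$ set of initial points, SGD with $\alpha_t=t^{-a}$, $a\in(\frac12,1)$, satisfies $\limsup_t(\log t)^4f(x_t)>0$.
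\end{proposition}

\begin{proof}
A sample consists of an integer $N$ with $\mathbb P(N=j)=1/(j(j+1))$ and independent signs $(\varsigma_i)_{i\in\mathbb Z}$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\psi\le1=\psi(0)$. Put $m_j=4^{2^j}$ and
\[
\zeta(y;\xi)=\sum_i\varsigma_i\psi(m_Ny-i),\qquad g=(0,\,u-\zeta(y;\xi)).
\]
The coordinate $y$ never moves.

Fix an open interval $U$ with rational endpoints, and consider the samples in $[T,2T)$, where $T=2^j$. Given the integers $N_t$, each point $i/m_j\in U$ independently has probability at least $2^{-T}$ of receiving the sign $+1$ from every sample with $N_t=j$. Outside events whose probabilities are summable in $j$, such a point exists and at least $T/(2j(j+1))$ samples have $N_t=j$. The leftmost such point is independent of the signs of the other samples. By Hoeffding's inequality, their sum there is at least $-T^{2/3}$, again with summable failure probability.

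Thus, almost surely, the open set
\[
O_j=\Big\{y:\sum_{T\le t<2T}\zeta(y;\xi_t)>T/(4j^2)\Big\}
\]
meets each $U$ for all large $j$. By Baire's theorem, the points lying in infinitely many $O_j$ form a dense $G_\delta$ set. Since $\zeta(y;\xi_t)=u_t+(u_{t+1}-u_t)/\alpha_t$, summation by parts bounds the sum above by $5T\max_{T\le t\le2T}|u_t|$. For $y\in O_j$, this maximum is therefore at least $1/(20j^2)$.
\end{proof}

\section{Finite-horizon analysis of the cost of hindsight}

We now fix a horizon $T$, use constant step sizes, and study
\[
\mathcal G=\frac1T\sum_{t=1}^T\norm{\nabla f(x_t)}^2 .
\]

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:lip} hold, let the noise be bounded in norm by $\sigma>0$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\delta$, every run of SGD, SHB or SNAG with $\norm{x_1}\le R$ and $1/T\le L\gamma\le c(1-\beta)^2$ satisfies
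\[
\mathcal G\le C\Big[\frac{f(x_1)-f^*}{\gamma T}+L\sigma^2\gamma+(L\sigma d\gamma)^2+\frac{\sigma^2\ell}T\Big],\qquad
\ell=d\log\Big(2+\frac{LR}\sigma\Big)+\log\frac1\delta .
\]
\item Let $\mathcal K$ be a $k$-dimensional ball of radius $R$ on which $f\le f^*+\Delta$, with $k\ge1$, and let $2/T\le L\bar\alpha\le c$. With probability at least $1-\delta$, every run of SGD with $x_1\in\mathcal K$ and $\alpha\in[\bar\alpha/2,\bar\alpha]$ satisfies
\[
\mathcal G\le C\Big[\frac\Delta{\alpha T}+kL\sigma^2\alpha+\frac{\sigma^2\ell'}T\Big],\qquad
\ell'=k\log\Big(2+\frac{LR}\sigma\sqrt{\frac Tk}\Big)+\log\frac T\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. For each power of two $n\le T$, cut $[1,T]$ into $N=\lfloor T/n\rfloor$ intervals with lengths in $[n,2n)$. Apply Lemma~\ref{lem:chain}(2) for every $n$ and every integer $i\ge1$, with $\Lambda=i\sigma/L$ and $u=\log(2/\delta)+N+i$. With probability at least $1-\delta$, every path with $\norm{y_1}\le R$, of any length $\Lambda$, satisfies
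\[
X(y)^2\le C\sigma^2n(N+dL\Lambda/\sigma+\ell).
\]

Given a run, choose $n$ with $1/32<L\gamma n\le1/16$, so that $N\le32L\gamma T$. Let $y_j$ be the value of $z_t$ at the start of $I_j$. Put $Q=\sum_jQ_{I_j}$ and $P=L^2\kappa^2\sum_{t\le T}\norm{v_t}^2$. The path $y$ has length at most $\sqrt{NQ}$. Summing \eqref{eq:descent} gives
\[
c_*LQ\le f(x_1)-f^*+C\gamma\sigma^2(N+\ell)+CL\gamma\sigma d\sqrt{NQ}+C\gamma P .
\]
The square-root term is at most $c_*LQ/2+CL\gamma^2\sigma^2d^2N$. Also $\gamma T\mathcal G\le2LQ+2\gamma P$. This proves the claim with an additional term $CP/T$.

Young's convolution inequality applied to \eqref{eq:run} gives $\sum_{t\le T}\norm{v_t}^2\le2\gamma^2T(\mathcal G+\sigma^2)$. Since $\kappa\le1/(1-\beta)$, we get $P/T\le2cL\gamma(\mathcal G+\sigma^2)$. For small $c$, the additional term is absorbed.

2. For one fixed pair $(x_1',\alpha')$, the point $y_j$ is determined by the samples before $I_j$. Thus $e(y)$ is a martingale difference sequence. Lemmas~\ref{lem:descent} and~\ref{lem:conc}(1) give, with probability at least $1-e^{-u}$,
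\[
\mathcal G'\le C\big[\Delta/(\alpha'T)+L\sigma^2\alpha'+\sigma^2u/T\big].
\]
Take a net of $\mathcal K$ of radius $e^{-L\bar\alpha T}(\sigma/L)\sqrt{k/T}$ and a net of $[\bar\alpha/2,\bar\alpha]$ of radius $e^{-L\bar\alpha T}/(LT^{3/2})$. A union bound over their product permits $u=C(kL\bar\alpha T+\ell')$. Any run and its nearest net run satisfy, for $t\le T$,
\[
L\norm{x_t-x_t'}\le Le^{L\bar\alpha T}\Big(\norm{x_1-x_1'}+|\alpha-\alpha'|\sum_{s\le T}\norm{g(x_s';\xi_s)}\Big)
\le\sigma\sqrt{\frac kT}+\frac{\sigma+\sqrt{\mathcal G'}}{\sqrt T}.
\]
Hence $\mathcal G\le C(\mathcal G'+k\sigma^2/T)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:descent} allows arbitrary $p_t$. Part 1 therefore remains true for SGD if an adversary who knows the stream adds an error $p_t$ to every stochastic gradient, at the cost of a term $CT^{-1}\sum_t\norm{p_t}^2$.
\end{remark}

\subsection{The optimal rate}

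For $1\le k\le d$, let $B_k$ be the unit ball of $\R^k\times\{0\}\subseteq\R^d$. An \emph{instance} is a problem satisfying Assumption~\ref{as:lip} with $L=1$, with noise bounded by $1$ and with $f\le f^*+1$ on $B_k$. For SGD with step size $\alpha$, define
\[
\mathcal E_\alpha=\sup_{\text{instances}}\ \E\sup_{x_1\in B_k}\mathcal G .
\]
The inner supremum is taken after the stream is drawn.

\begin{theorem}\label{thm:sharp}
For all $T\ge1$ and $1\le k\le d$, up to absolute constant factors,
\[
\inf_{\alpha>0}\mathcal E_\alpha\ \asymp\ \frac1{\sqrt T}+\min\Big\{1,\ \Big(\frac kT\Big)^{1/2},\ \Big(\frac dT\Big)^{2/3}\Big\}.
\]
\end{theorem}

Setting this equal to $\eps^2$, for small $\eps$, gives the sample complexity in the abstract. The main part of the lower bound is the following proposition, proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_0\ge1$ such that, if $d\ge5$, $\alpha\le1$ and $\alpha T\ge C_0$, then
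\[
\mathcal E_\alpha\ge c\min\big\{1,\ k\alpha,\ d\sqrt{\alpha/T}\big\}.
\]
\end{proposition}

In the construction, gradient descent reads successive digits of its initial point and uses them to visit a prescribed sequence of well-separated regions. Different regions carry independent noise. Among the exponentially many itineraries, some meet persistently biased noise.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\theta$ be the minimum in the statement and $\theta'=\theta+T^{-1/2}$.

\emph{Upper bound.} With $\alpha=1/T$, the quantity $1+\norm{\nabla f(x_t)}$ grows by a factor at most $1+1/T$ per step, so $\mathcal G\le C$. We may therefore assume that $\theta'$ is below a small constant. Take $\alpha=1/(T\theta')\le T^{-1/2}$. If $\theta=(d/T)^{2/3}$, then $(d\alpha)^2\le\theta$ and $d/T\le\theta$, and we use Theorem~\ref{thm:upper}(1). If $\theta=(k/T)^{1/2}$, then $k\alpha\le\theta$ and $\theta^2\log(2+1/\theta)\le C\theta$, and we use Theorem~\ref{thm:upper}(2). Integrating the tail gives $\mathcal E_\alpha\le C\theta'$.

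\emph{Lower bound.} We first use two standard examples depending only on the first coordinate $u$. For $f=u^2/2$, random sign noise and $u_1=1$, we have $\E u_{t+1}^2=(1-\alpha)^2\E u_t^2+\alpha^2$. By induction, $\mathcal E_\alpha\ge\frac12\min\{\alpha,1\}$.

Next let $\eta=\frac12\min\{1,(\alpha T)^{-1/2}\}$ and $f'(u)=\min\{\eta,(u+\alpha\eta T+\eta)_+\}$, without noise. This is an instance, and the run from $0$ has gradient $\eta$ throughout. Hence $\mathcal E_\alpha\ge\frac14\min\{1,1/(\alpha T)\}$.

Together these give $\mathcal E_\alpha\ge cT^{-1/2}$, which settles $d\le4$. They also give $\mathcal E_\alpha\ge c\theta$ if $\alpha\ge1$ or $\alpha T\le C_0/\theta$. In the remaining case Proposition~\ref{prop:lower} applies, with $k\alpha\ge k/(T\theta)\ge\theta$ and $d\sqrt{\alpha/T}\ge d/(T\sqrt\theta)\ge\theta$.
\end{proof}

\section{Conclusions}

With Lipschitz samples, almost every stream is good for all admissible runs of SGD, SHB and SNAG at once. Tuning on the stream therefore leaves the asymptotic guarantees intact. At a finite horizon it has a cost, which Theorem~\ref{thm:sharp} determines for constant-step SGD.

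Our lower bound concerns the mean squared gradient and initial points of unlimited precision. Its oracle is unbiased and Lipschitz, but is not a gradient field for each sample. We have not shown that the same lower bound holds for gradient fields, for varying step sizes or for the best iterate. The finite-horizon cost for convex objectives is also left open.

\appendix

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Write $\Gamma=\Gamma_J$, $G=\norm{\nabla f(z_s)}$, $D=\max_{s\le t\le s'}\norm{z_t-z_s}$ and $Z=Z_J+\sum_J\gamma_t\norm{p_t}$. Replacing $g(z_t;\xi_t)$ by $g(z_s;\xi_t)$ gives, for $s\le r\le s'$,
\[
\Big\Vert z_r-z_s+\sum_{t=s}^{r-1}\gamma_t\nabla f(z_s)\Big\Vert\le Z+L\Gamma D .
\]
Hence $D\le\frac87(\Gamma G+Z)$, and \eqref{eq:step} follows. The right side above is also at most $\frac17\Gamma G+\frac87Z$. Smoothness gives
\[
f(z_{s'})\le f(z_s)-\tfrac67\Gamma G^2+\tfrac87GZ+\tfrac L2D^2\le f(z_s)-\tfrac12\Gamma G^2+3Z^2/\Gamma .
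\]
Here we used $\frac87GZ\le\frac17\Gamma G^2+\frac{16}7Z^2/\Gamma$ and $\frac L2D^2\le\frac8{49}(\Gamma G^2+Z^2/\Gamma)$. Finally, $Q_J\le C(G^2/L^2+Z^2)$ and $Z^2\le2Z_J^2+2\Gamma\sum_J\gamma_t\norm{p_t}^2$. When $L\Gamma\ge1/32$, these give \eqref{eq:descent}. \qed

\section{Proofs of Lemmas~\ref{lem:conc} and~\ref{lem:chain}}\label{app:chain}

We use two inequalities of \citet[Theorems 3.4 and 3.5]{Pin94}. Let $W$ be the largest norm of a partial sum of at most $n$ martingale differences in a Hilbert space, each bounded by $b$. Then $\mathbb P(W\ge r)\le2e^{-r^2/(2nb^2)}$. If the conditional second moments are at most $w$, then also $\mathbb P(W\ge r)\le2e^{-r^2/(2nw+2br/3)}$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write $[\eta]^2=\sum_jW_j^2$.

1. By the first inequality, the expectation of $e^{W_j^2/(4nb^2)}$, conditional on the past of $I_j$, is at most $3$. Iterate and apply Markov's inequality.

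2. Let $m=4nwu+b^2u^2$. By the second inequality, $\mathbb P(W_j^2>m)\le2e^{-u}$. The variables $Y_j=\min\{W_j^2/m,1\}$ are independent. Doob's inequality gives $\E e^{Y_j}\le e^{2\E Y_j}\le e^{8nw/m}$. Thus $m\sum_jY_j\le8wnN+mu$ with probability at least $1-e^{-u}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We first show that $\mathcal P=\mathcal P(R,\Lambda)$ contains a $\rho$-net of size at most $e^{CH(\rho)}$. Let $r=\rho/4$ and $m=\lfloor\Lambda/r\rfloor$. Interpolate a path linearly, and let $a_i$ be its point at arclength $ir$, or its endpoint if it is shorter, for $0\le i\le m$.

Approximate $a_0$ within $r$ by one of $(1+2R/r)^d$ points. Given the approximation of $a_i$, the point $a_{i+1}$ lies within $2r$ of it, and can be approximated within $r$ by one of $5^d$ points. Each $y_j$ lies within $r$ of some $a_{i(j)}$, with $i(j)$ nondecreasing. There are at most $2^{N+m}$ such index maps. This gives a $\rho/2$-cover of the required size, and hence a $\rho$-net inside $\mathcal P$.

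1. Let $\mathcal P_i$ be such a net at radius $\rho_i=2^{-i}\rho$, and note that $H(\rho_i)\le2^iH(\rho)$. Consider pairs $a,a'\in\mathcal P_i\cup\mathcal P_{i+1}$ at distance at most $3\rho_i$. The terms of $e(a)-e(a')$ are independent, centered and bounded by $6L\rho_i$. Apply Lemma~\ref{lem:conc}(1) with $u+C2^iH(\rho)$ in place of $u$. With probability at least $1-e^{-u}$, all these pairs, for all $i\ge0$, satisfy
\[
|X(a)-X(a')|\le[e(a)-e(a')]\le CL\rho\,2^{-i/2}\sqrt{n(H(\rho)+u)} .
\]
Sum along the successive approximations of $y$ and $y'$. Their approximations in $\mathcal P_0$ are within $3\rho$ of each other, and $X$ is continuous.

2. Take $\rho=\sigma/L$. Apply Lemma~\ref{lem:conc}(1) to each path in $\mathcal P_0$, with $u+CH(\rho)$ in place of $u$, and then use part 1.
\end{proof}

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Part 1 is the strong law of large numbers. In part 2, constants may depend on the problem. By rounding up,, it suffices to treat powers of two $M\le2^T$ and $R\le2T^{0.3}$. For large $T$ there are at most $T^2$ triples $(n,M,R)$. Every failure probability below is summable over powers of two $T$, so the Borel--Cantelli lemma applies.

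\emph{Step 1: noise at the origin.} Let $\zeta_t=e_t(0)$ and $w=\E\norm{\zeta_t}^2$. We show that, eventually and for all $n$,
\begin{equation}\label{eq:origin}
[\zeta]^2\le C(T+n\log^{14}T).
\end{equation}
Call a term \emph{large} if its norm exceeds $b=\sqrt T/\log^2T$. Eventually $\sum_{t<2T}\norm{\zeta_t}^2\le CT$, so the block contains at most $C\log^4T$ large terms. The probability that two of them lie within $T/\log^{10}T$ of each other is at most
\[
T^2(w/b^2)^2/\log^{10}T=w^2/\log^2T .
\]
The squared seminorm of the large terms is therefore at most $CT$ when $n\le T/\log^{10}T$. Otherwise it is at most $CT\log^4T\le Cn\log^{14}T$.

The mean of $\zeta_t\mathbf 1\{\norm{\zeta_t}\le b\}$ has norm at most $w/b$. It contributes at most $(T/n)(nw/b)^2=w^2n\log^4T$. Lemma~\ref{lem:conc}(2), with $u=5\log T$, bounds the contribution of the centered truncated terms by $C(T+n\log^3T)$. This proves \eqref{eq:origin}.

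\emph{Step 2: lattice points.} Consider the points $a\in\sqrt{M/d}\,\mathbb Z^d$ with $\norm a\le3\sqrt MR$ and $f(a)-f^*\le(2+L)M$. There are at most $(CT)^d$ of them. The vectors $e_t(a)-e_t(0)$ are bounded by $6L\sqrt MR$. Their second moments are at most $CM$, by Assumption~\ref{as:abc} and \eqref{eq:smooth}.

Apply Lemma~\ref{lem:conc}(2), with $u=(d+10)\log T$, to each such $a$ and each of the at most $T^2$ strings of consecutive intervals. Eventually, on every string of $N'$ intervals, the squared seminorm of $e_t(a)-e_t(0)$ is at most
\begin{equation}\label{eq:string}
CM\big(nN'+(n+R^2)\log^3T\big).
\end{equation}

\emph{Step 3: arbitrary paths.} Cut $y$ into strings, starting a new one whenever the path is more than $\sqrt M$ from the first point of the current string. There are at most $R+1$ strings. On each, replace $y$ by a lattice point nearest to its first point.

The resulting path $y'$ is within $2\sqrt M$ of $y$ and belongs to $\mathcal P(2\sqrt MR,2\sqrt MR)$. By \eqref{eq:smooth}, its points are among those of Step 2. Since $R^3\log^3T\le CT$, the bounds \eqref{eq:origin} and \eqref{eq:string} give
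\[
X_{T,n}(y')^2\le CM(T+Rn\log^{14}T).
\]
Lemma~\ref{lem:chain}(1), with $\rho=2\sqrt M$ and $u=5\log T$, gives $|X_{T,n}(y)-X_{T,n}(y')|^2\le CM(T+Rn\log T)$ for all such pairs. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

We keep the notation of the proof of Theorem~\ref{thm:nonconvex}. Constants may now also depend on $T_0$ and $M$. The window $J_l$ has length $\Theta(s_l^a)$, and $l=\Theta(s_l^{1-a})$. We have $R_T=O(T^{(1-a)/2})$, and hence $\eps_T^2=O(T^{1-2a})$. Late windows meet at most two blocks, so \eqref{eq:block} gives $\sum_{j\ge l}Z_j^2=O(s_l^{1-2a})$. Since $\norm{z_t}^2=O(t^{1-a})$, the bounds \eqref{eq:v} and \eqref{eq:vsum} give
\begin{equation}\label{eq:vrate}
\norm{v_t}^2=O(t^{1-2a}),\qquad\sum_{t\ge s}\gamma_t\norm{v_t}^2=O(s^{2-4a}).
\end{equation}
Put $\delta_l=f(z_{s_l})-f^*$ and $b=(2a-1)/(1-a)$. By \eqref{eq:descent}, there are $r_l\ge0$ with
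\begin{equation}\label{eq:rec}
\delta_{l+1}\le\delta_l-c_*LQ_l+r_l,\qquad\sum_{j\ge l}r_j=O(l^{-b}).
\end{equation}
Thus $\sum_{j\ge l}Q_j=O(\delta_l+l^{-b})$. By \eqref{eq:smooth} and \eqref{eq:vrate}, $f(x_t)-f^*=O(\delta_l+l^{-b})$ for $t\in J_l$.

1. Strong convexity gives $Q_l\ge c\delta_l$. Hence $\delta_{l+1}\le(1-c)\delta_l+O(l^{-b})$, and $\delta_l=O(l^{-b})=O(s_l^{1-2a})$.

2. Let $f$ be convex, fix a minimizer $x_*$, and put $\rho(t)=1+\max_{T_0\le s\le t}\norm{z_s-x_*}$. For $j\le l$, convexity gives $Q_j\ge\delta_j^2/(L\rho(s_l))^2$. We claim that
\begin{equation}\label{eq:cvx}
\delta_l=O\big(\rho(s_l)^2/l+l^{-b}\big).
\end{equation}
We may assume $\delta_l>2\sum_{i\ge l/2}r_i$. For $l/2\le j\le l$, the sequence $\tilde\delta_j=\delta_j+\sum_{j\le i<l}r_i$ is nonincreasing, so $\delta_j\ge\tilde\delta_j/2$. By \eqref{eq:rec}, $1/\tilde\delta_j$ increases by at least $c/\rho(s_l)^2$ at each step. This proves \eqref{eq:cvx}. If the minimizers form a bounded set, so does each sublevel set. Then $\rho$ is bounded, and part 2 follows.

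3. Now $b>1$. By \eqref{eq:cvx}, the sum of $Q_l$ over the windows meeting $[T,2T)$ is $O(\rho(T)^2T^{a-1})$. The sum of $\sqrt{Q_l}$ over these windows is therefore $O(\rho(T))$.

Fix $0<\eps<\min\{3a-2,1/10\}$. Cut the block into intervals $I_j$ of a common length $n=\Theta(T^{a-\eps})$, a power of two. Let $y_j$ be the value of $z_t$ at the start of $I_j$. Each window meets $O(T^\eps)$ intervals, and each interval meets at most two windows. Hence $y$ has length $O(T^\eps\rho(T))=O(T^{\eps+(1-a)/2})$. Lemma~\ref{lem:good}, with $M$ constant, gives $X_{T,n}(y)^2=O(T)$.

Cauchy--Schwarz and \eqref{eq:vrate} now give
\[
\sum_jZ_{I_j}=O(T^{(2-3a+\eps)/2}),\qquad\sum_{T\le t<2T}\gamma_t\norm{p_t}=O(T^{(3-5a)/2}).
\]
Also $\sum_j\Gamma_{I_j}^2\norm{\nabla f(y_j)}=O(T^{-\eps}\rho(T))$. By \eqref{eq:step}, the points $y_j$ follow gradient descent with total error $O(T^{-\eps'}\rho(T))$ in the block, for some $\eps'>0$.

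An exact gradient step of size at most $1/L$ does not increase the distance to any minimizer. Within $I_j$, the iterates move by $O(\rho(T)T^{(a-1)/2})$. Thus $\rho(2T)\le(1+CT^{-\eps''})\rho(T)$ for some $\eps''>0$, and $\rho$ is bounded. The rate follows from \eqref{eq:cvx}.

The errors are now summable, so the distance from $z_t$ to each minimizer converges. Some cluster point of $z_t$ is a minimizer, so $z_t$ converges to it. So does $x_t$, since $v_t\to0$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We will choose absolute constants in this order: $K\ge1$ large, $c_1$ small, and $C_0$ large. Put
\[
m=\min\Big\{k,\Big\lfloor\frac{d-2}3\Big\rfloor\Big\},\quad
r=\min\Big\{\Big\lfloor\frac{d-2}m\Big\rfloor-2,\ \lfloor\sqrt{\alpha T}\rfloor\Big\},\quad
h=c_1r\sqrt{\frac\alpha T},\quad N=\Big\lfloor\frac{hT}{24r}\Big\rfloor .
\]
Then $m,r,N\ge1$, $h\le c_1\alpha$, $m(r+2)+2\le d$, and
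\begin{equation}\label{eq:mh}
mh\ge c\min\{k\alpha,\ d\sqrt{\alpha/T}\}.
\end{equation}
We use a clock $s$, one noisy coordinate $u$, and $m$ \emph{lanes}. Each lane has $r+2$ registers, $q=(a,b,w_1,\dots,w_r)$. Any remaining coordinates are unused.

\emph{Step 1: an assignment performed by gradient descent.} Let $\varphi:\R\to\R$ be smooth. Take nonnegative smooth bumps $\vartheta_1,\vartheta_2,\vartheta_3$ of integral one, supported in successive disjoint subintervals of $(0,1)$. Set
\[
V_\varphi(s,a,b)=\vartheta_1(s)\mu b^2-\vartheta_2(s)e^{-\mu}b\varphi(a)-\vartheta_3(s)\mu b^2/2 .
\]
Follow the flow $(a,b)'=-\nabla_{a,b}V_\varphi$ from a point of $[-3,3]^2$. The first bump multiplies $b$ by $e^{-2\mu}$. The second changes $a$ by $O(e^{-2\mu})$ and leaves $b=e^{-\mu}\varphi(a)+O(e^{-2\mu})$. The third multiplies $b$ by $e^\mu$. For large $\mu$, the time-one map is therefore uniformly close to $(a,b)\mapsto(a,\varphi(a))$.

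Cut off $V_\varphi$ outside a neighborhood of these trajectories, so that it has compact support. The same approximation then holds for the recursion
\[
(a,b)_{t+1}=(a,b)_t-h\nabla_{a,b}V_\varphi(s_t,a_t,b_t),\qquad s_{t+1}-s_t=h(1+O(1/K)),
\]
once $h$ and $1/K$ are small. Indeed, this is Euler's method with an additional error $O(h/K)$ per step, and Gronwall's inequality applies. We call this operation $b\leftarrow\varphi(a)$.

Fix a smooth $\tau$ with $\tau(a)=4(a-\operatorname{sign}a)$ for $\frac12\le|a|\le\frac32$. A \emph{round} takes three units of clock time and performs
\[
w_i\leftarrow a,\qquad b\leftarrow\tau(a),\qquad a\leftarrow b .
\]
Choose the accuracy of the assignments so that, if a round starts with $\frac12\le|a|\le\frac32$ and $|b|,|w_i|\le3$, it ends with
\begin{equation}\label{eq:round}
|w_i^{\rm new}-a|\le\tfrac14,\qquad|a^{\rm new}-\tau(a)|\le\tfrac12,\qquad|b^{\rm new}|\le3 .
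\end{equation}
Only two fixed potentials are involved, so all these constants are absolute.

\emph{Step 2: a cycle.} Define a smooth lane potential $V(s,q)$ of period $6r$ in $s$. On $[0,3r]$ it performs the rounds $i=1,\dots,r$. On $[3r,6r]$ it equals
\[
r^{-1/2}\chi(s/r)\sum_{i=1}^r\phi(w_i).
\]
Here $\chi$ is a fixed smooth function supported in $(3,4)\cup(5,6)$. It is nonpositive with integral $-2$ on $(3,4)$, and nonnegative with integral $6$ on $(5,6)$. The function $\phi$ is smooth and even, with $|\phi|\le C\sqrt r$ and $|\phi''|\le C$. It satisfies $0\le\phi'\le1$ on $[0,\infty)$ and $\phi'=1$ on $[\frac14,5\sqrt r]$. Differentiation gives
\begin{equation}\label{eq:V}
|V|\le Cr,\qquad|\partial_sV|+|\partial_s^2V|+\norm{\partial_s\nabla_qV}+\norm{\nabla_q^2V}\le C .
\end{equation}

Consider the dynamics
\begin{equation}\label{eq:dyn}
q^l_{t+1}=q^l_t-h\nabla_qV(s_t,q^l_t),\qquad
s_{t+1}=s_t+h\Big(1-\frac1{Km}\sum_{l=1}^m\partial_sV(s_t,q_t^l)\Big),
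\end{equation}
with $s_1=0$. By \eqref{eq:V}, the clock increments are $h(1+O(1/K))$ in every state. We may assume that they lie in $[h/2,2h]$.

Suppose all rounds of a cycle start in the range required for \eqref{eq:round}. After them, $\frac14\le|w_i|\le2$ for all $i$. During $[3r,4r]$, each $|w_i|$ increases by $\sqrt r\,(2+O(h+1/K))$, by a Riemann sum estimate. During $[4r,5r]$, it therefore rests in $[\sqrt r,5\sqrt r]$, with its sign unchanged. During $[5r,6r]$, the available inward displacement is at least $5\sqrt r$, in steps of size at most $\frac14$. The cycle thus ends with $|w_i|\le\frac14$.

\emph{Step 3: every sign sequence occurs.} Start with $b=w=0$ in all lanes and with $a$-registers $\mathbf a\in[-\frac32,\frac32]^m$. Let $A_i(\mathbf a)$ be the vector of $a$-registers after $i$ rounds. This is continuous in $\mathbf a$. Indeed, $V$ vanishes in a fixed neighborhood of each round boundary, and the clock cannot step over that neighborhood.

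Prescribe $\varsigma_0,\dots,\varsigma_{Nr-1}\in\{\pm1\}^m$. Let $E_i(\mathbf a)$ be $A_{i+1}(\mathbf a)-\tau(A_i(\mathbf a))$, with each coordinate clipped to $[-\frac12,\frac12]$. Define backwards
\[
Y_{Nr}=0,\qquad Y_i=\varsigma_i+\tfrac14\big(Y_{i+1}-E_i(\mathbf a)\big).
\]
Then $Y_i\in\varsigma_i+[-\frac12,\frac12]^m$ and $Y_{i+1}=\tau(Y_i)+E_i$. By Brouwer's theorem, some $\mathbf a$ satisfies $\mathbf a=Y_0(\mathbf a)$.

For this $\mathbf a$, we have $A_i=Y_i$ for all $i$, by induction. If equality holds up to $i$, then \eqref{eq:round} applies to every round so far and to the next one. The clipping in $E_i$ is then inactive, and $A_{i+1}=Y_{i+1}$.

Consequently, for any $\omega=(\omega_1,\dots,\omega_N)$ with $\omega_j\in\{\pm1\}^{mr}$, some initial point makes the $w$-registers rest with signs $\omega_j$ in cycle $j$. These $N$ cycles are complete when $t-1\ge T/2$, because $6rN\le hT/4$.

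\emph{Step 4: the objective and the oracle.} Let $\rho=1/(2r\sqrt m)$ and $\lambda=\rho\sqrt{Km}$. In the coordinates $y=(\lambda s,\rho q^1,\dots,\rho q^m)$, set
\[
F(y)=\frac{h\rho^2}\alpha\Big(-Km\,\psi(s)+\sum_{l=1}^mV(s,q^l)\Big).
\]
Here $\psi$ is smooth, $\psi(s)=s$ for $s\le2hT$, $\psi\le2hT+1$ and $|\psi''|\le C$. Up to time $T$, gradient descent on $F$ with step size $\alpha$ is exactly \eqref{eq:dyn}. By \eqref{eq:V} and $hT\ge r$, for small $c_1$,
\[
\norm{\nabla^2F}\le Ch/\alpha\le\tfrac12,\qquad F(0)-\inf F\le\frac{Ch^2T}{\alpha r^2}=Cc_1^2\le\tfrac14 .
\]
Let $f(y,u)=F(y)+u^2/4$. By \eqref{eq:smooth} with $L=\frac12$, we have $f\le f^*+1$ on the unit ball. List the $a$-registers first among the coordinates. The initial points of Step 3, with $u=0$, then lie in $B_k$.

A greedy packing gives a code $\mathcal C\subseteq\{\pm1\}^{mr}$ with Hamming distances at least $mr/4$ and $|\mathcal C|\ge\max\{2,e^{mr/8}\}$. Let $\pi(y)$ list the $mr$ numbers $w_i/\sqrt r$, clipped to $[-1,1]$. For $j\le N$ and $\varsigma\in\mathcal C$, put
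\[
\chi_j(s)=\big(1-2|s/r-6(j-1)-\tfrac92|\big)_+,\qquad
\Psi_{j,\varsigma}(y)=\chi_j(s)\Big(1-\frac{2\norm{\pi(y)-\varsigma}}{\sqrt{mr}}\Big)_+ .
\]
Each of the two factors is $4$-Lipschitz in $y$. The sets on which the functions $\Psi_{j,\varsigma}$ are positive are disjoint. Every signed sum of these functions is therefore $8$-Lipschitz.

A sample is an array of independent signs $\xi(j,\varsigma)$. Define
\[
\zeta(y;\xi)=\frac1{16}\sum_{j,\varsigma}\xi(j,\varsigma)\Psi_{j,\varsigma}(y),\qquad
g(y,u;\xi)=\big(\nabla F(y),\ u/2-\zeta(y;\xi)\big).
\]
This oracle is unbiased and $1$-Lipschitz, and its noise is bounded by $1$. We have defined an instance.

\emph{Step 5: choosing the itinerary.} For each $\omega\in\mathcal C^N$, fix an initial point from Step 3. Its trajectory $y_t^\omega$ is deterministic, while
\[
u_{t+1}=(1-\alpha/2)u_t+\alpha\zeta(y_t^\omega;\xi_t),\qquad u_1=0 .
\]
Hence $\sum_{t\le T}u_t=\sum_{t,j,\varsigma}D^\omega(t,j,\varsigma)\,\xi_t(j,\varsigma)$, where
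\[
D^\omega(t,j,\varsigma)=\tfrac18\big(1-(1-\alpha/2)^{T-t}\big)\chi_j(s_t^\omega)\,\mathbf 1\{\varsigma=\omega_j\}.
\]
Nonzero entries have $t<T/2+1$. For them the factor in parentheses is at least $\frac12$, since $\alpha T\ge C_0$. In each cycle, $\chi_j(s_t^\omega)\ge\frac12$ for at least $cr/h$ steps. If $\omega$ and $\omega'$ differ in at least $N/4$ cycles, it follows that
\[
\norm{D^\omega-D^{\omega'}}^2\ge cNr/h\ge cT .
\]

By the binomial Chernoff bound, a uniform word in $\mathcal C^N$ agrees with a given word in more than $3N/4$ places with probability at most $e^{-cN\log|\mathcal C|}$. A second greedy packing thus gives $P$ itineraries separated as above, with $\log P\ge cNmr\ge cmhT$.

We use Sudakov's minoration for Bernoulli processes \citep[Chapter 5]{Tal14}. If $P$ vectors have entries bounded by $1$ and pairwise Euclidean distances at least $\varrho$, then the expected maximum of their inner products with a vector of independent signs is at least $c\min\{\varrho\sqrt{\log P},\varrho^2\}$. Here it gives
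\[
\E\max_\omega\frac1T\sum_{t\le T}u_t\ge c\sqrt{\min\{mh,1\}} .
\]
Since $\norm{\nabla f}^2\ge u^2/4$, Jensen's inequality yields $\mathcal E_\alpha\ge c\min\{mh,1\}$. The proposition follows from \eqref{eq:mh}. \qed

\end{document}
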